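# Width Does Not Resolve Underspecification in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that differ only in their random seed can agree in the training domain and disagree on stress tests. Large-width theory suggests that scale should remove this ambiguity, because feature-learning networks have a deterministic limit at every fixed training step. We prove that it need not. We train fully connected tanh networks by full-batch gradient descent with weight decay, on data from several environments whose input patterns are orthogonal. With two layers, the seed's influence on a fixed stress test vanishes as the width grows. With three or more layers, it vanishes at every fixed step but stays bounded away from zero at convergence. With three layers we determine the law of the trained predictor: with probability tending to one, it is a uniform draw from a finite list of functions that does not depend on the width. In one instance, the network uses only a causal feature or only a spurious feature, each with limiting probability one half. After one vanishingly small perturbation of the weights, the seed dependence appears within a number of steps logarithmic in the width.

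## 1 Introduction

To trust a trained model, we need its important behaviors to follow from the data and the design of the pipeline. D'Amour et al. (2020) showed empirically that they often follow from the random seed instead, and called such pipelines *underspecified*. They observed the effect even in large pretrained models, and suggested that it may become more important with scale.

Existing theory does not explain this. Their random feature analysis uses a distribution shift chosen after the seed is known, whereas their experiments fix the stress test in advance. Jordan (2024) leaves open why seed variance accompanies distribution shift. Large-width theory even suggests that the problem is temporary. In the maximal update parametrization (μP), predictions at any fixed step have a deterministic limit (Yang and Hu, 2021), and seed variance is calculated and observed to scale as the inverse width (Bordelon and Pehlevan, 2023; Vyas et al., 2023).

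We make two claims. The first is that **underspecification can persist at all large widths**, even when its obvious sources are removed. Our pipeline has no minibatch noise, its initial function tends to zero, and weight decay erases its initial weights. Nevertheless, at every depth of three or more, the seed changes the converged predictions by an amount that does not shrink with the width. The limits of infinite width and infinite training time therefore do not commute.

The second claim is that **the set of predictors a deep nonlinear pipeline returns can be computed exactly**. D'Amour et al. proposed mapping out this set as a goal for future work. For a three-layer network we identify the set and the probability of each member.

The mechanism is as follows. A wide network first learns a separate representation for each environment. With weight decay and at least three layers, this solution is a saddle, because sharing one representation is cheaper. Sharing requires a choice of relative signs, and the data do not make that choice. Greater width brings training closer to the saddle but does not make the saddle stable.

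The results concern a stylized family of datasets, and they require several hyperparameters to be small. None of the smallness conditions depends on the width.

**Organization.** Section 2 gives the setting and related work. Section 3 treats two simple models. Section 4 states the main theorems, Section 5 applies them to shortcut learning, and Section 6 discusses their scope. The proofs of the theorems are in Appendices A–D.

## 2 Preliminaries and Related Work

### 2.1 The Pipeline

A network of depth $L$ and width $m$ has weights $\theta=(W_1,\dots,W_L)$, where $W_1$ is $m\times K$, $W_L$ is $K\times m$, and the other matrices are $m\times m$. It computes

$$
f(x)=\frac{1}{\kappa\sqrt m}\,W_L\tanh\big(W_{L-1}\cdots\tanh(\kappa\sqrt m\,W_1x)\big)\in\mathbb R^K .
$$

The constant $\kappa>0$ sets the input and output scale. The seed $\theta_0$ has independent $N(0,1/m)$ entries. Given a training risk $\mathcal R$, we run

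$$
\theta_{k+1}=\theta_k-\eta\nabla F(\theta_k),\qquad F(\theta)=\mathcal R(\theta)+\tfrac\lambda2\|\theta\|^2,
$$

where $\|\theta\|$ is the Euclidean norm of all weights. This is gradient descent with weight decay in μP. We call $\theta$ *stable* if $\nabla F(\theta)=0$ and $\nabla^2F(\theta)\succeq0$.

### 2.2 Environments and Stress Tests

Let $K\ge2$. Fix an orthonormal basis $x_1,\dots,x_K$ of $\mathbb R^K$ and arbitrary labels $y_1,\dots,y_K>0$. Environment $t$ supplies the examples $\pm(x_t+\xi,\,y_t)$, which are scored by its own output head $f_t$.

The input noise $\xi$ is finitely supported and satisfies $|\xi|\le\nu$. Its law is invariant under the reflections $D_\varepsilon=\sum_t\varepsilon_tx_tx_t^\top$, for $\varepsilon\in\{\pm1\}^K$. Since $f$ is odd, the squared-error risk is

$$
\mathcal R(\theta)=\tfrac12\sum_t\mathbb E_\xi\big(f_t(x_t+\xi)-y_t\big)^2 .
$$

The stress test applies the head of one environment to the inputs of another. Write

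$$
P_{st}=f_s(x_t),\qquad p_t=P_{tt},\qquad \operatorname{off}(\theta)=\max_{s\ne t}|P_{st}|.
$$

The *flip* $S_\varepsilon\theta=(W_1D_\varepsilon,W_2,\dots,W_{L-1},\operatorname{diag}(\varepsilon)W_L)$ is an isometry that preserves $F$ and the law of $\theta_0$. It therefore preserves the law of the whole trajectory, while sending

$$
P_{st}\mapsto\varepsilon_s\varepsilon_tP_{st}.\tag{1}
$$

Thus any deterministic limit must predict zero on the stress test.

**Conventions.** Fix $L$, $K$, the labels, and a tolerance $\delta>0$. A statement holds *in the small-parameter regime* if there is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, it holds for all sufficiently small $\eta,\kappa>0$ and $\nu\ge0$. These parameters are fixed before $m\to\infty$. "With high probability" means with probability tending to one in that limit. We write $F^0$ and $\mathcal R^0$ for the objective and risk of the linear network $W_L\cdots W_1x$ with $\xi=0$.

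### 2.3 Seed Dependence, Width, and Depth

**Seed dependence.** In the kernel regime, the random initial function survives away from the data (Lee et al., 2019a). That effect is absent in μP. Allen-Zhu and Li (2023) prove that seeds select different features in two-layer networks with a smoothed ReLU. Their mechanism is a race among the best-initialized neurons, and their width is tied to the size of the problem. We fix the problem and let the width grow.

**Long-time limits.** For two-layer networks, Glasgow and Bruna (2026) prove that finite networks track the mean-field limit uniformly in time when the loss decays quickly. Wang and Yang (2026) construct two-layer examples in which sampling fluctuations are amplified. There the discrepancy still tends to zero with the width, at a logarithmic rate. In our setting it does not tend to zero, and it remains after training has converged.

**Low-rank bias.** Depth is known to favor low rank in linear networks (Arora et al., 2019; Dai et al., 2021). Diagonal and disconnected observations have been studied by Cohen et al. (2023), Bai et al. (2024), and Shin and Yun (2026). Lemma 2 below is an elementary instance of this bias. Our contribution is to control a nonlinear network, trained from its Gaussian initialization, uniformly in width and time.

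## 3 Warm-Up: Two Simple Models

### 3.1 Width Resolves Underspecification in Two-Layer Networks

**Proposition 1.** *Let $L=2$ and $\nu=0$. In the small-parameter regime, $\operatorname{off}(\theta_{k_m})=O_{\mathbb P}(m^{-1/2})$ for every deterministic sequence $k_m\in\mathbb N\cup\{\infty\}$.*

*Proof.* Let $h_t=W_1x_t$, and let $u_t$ be row $t$ of $W_2$. The pairs $(h_t,u_t)$ evolve independently, and the law of each is invariant under signed permutations of the neurons. For $s\neq t$, this gives $\mathbb E[P_{st}^2;\,|u_s|,|h_t|\le R]\le R^4/m$. By Proposition 5 in Appendix B, with high probability the iterates converge and these norm bounds hold at all times, with $R$ independent of $m$. ∎

### 3.2 Stability Forces a Choice in Deep Linear Networks

**Lemma 2.** *Let $L\ge3$, and let $\theta$ be a stable point of $F^0$ with all $p_t>0$. Put $M=W_{L-1}\cdots W_2$, $h_t=W_1x_t$, $u_t=W_L^\top e_t$, and $\rho_t=(y_t-p_t)/\lambda$. Then $\rho_t=1/\|M\|_{\rm op}$ for every $t$. Moreover, $(u_t,h_t)=\mu_t(u_*,h_*)$ for scalars $\mu_t$ and a single unit singular pair $(u_*,h_*)$ of $M$. In particular, $|P_{st}|=\sqrt{p_sp_t}$.*

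*Proof.* Stationarity gives $u_t=\rho_tMh_t$ and $h_t=\rho_tM^\top u_t$. Hence $|u_t|^2=|h_t|^2=\rho_tp_t>0$, and $(u_t,h_t)$ is a singular pair of $M$ with value $1/\rho_t$.

Complete it to a singular value decomposition. Let $(u,h)$ be any other unit pair in the decomposition, with value $\sigma$. Let $X$ be the direction that adds $u$ to $u_t$ and $h$ to $h_t$. Since $p_t(\theta+rX)=p_t+r^2\sigma$,

$$
\nabla^2F^0[X,X]=2\lambda(1-\rho_t\sigma).
$$

The derivative of $\nabla_{W_2}F^0$ along $X$ is $-\lambda\rho_t(W_{L-1}\cdots W_3)^\top(uh_t^\top+u_th^\top)$. Applying it to $h$ shows that it is nonzero, because $p_t\ne0$. So $X$ is not in the kernel of the positive semidefinite Hessian, and the displayed quantity is strictly positive.

Thus $1/\rho_t$ is the top singular value of $M$, and it is simple. This holds for every $t$. ∎

## 4 Underspecification in Wide Deep Networks

### 4.1 Persistence at Every Depth

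**Theorem 1.** *Let $L\ge3$. In the small-parameter regime, the following hold with a constant $c>0$ independent of $m,\eta,\kappa,\nu$.*

*(a) For every fixed $k$, $\operatorname{off}(\theta_k)\to0$ in probability as $m\to\infty$.*

*(b) With high probability, $\theta_k$ converges to a point $\theta_\infty$ with $\mathcal R(\theta_\infty)\le\delta$ and $\operatorname{off}(\theta_\infty)\ge c$. Conditional on this event, every off-diagonal prediction has a symmetric law, and*

$$
\sum_{s\ne t}\operatorname{Var}_{\rm seed}P_{st}(\theta_\infty)\ge c^2 .
$$

This does not follow from Lemma 2 by continuity in $\kappa$. A fraction $\kappa^2$ of the neurons can be driven into saturation at bounded cost, and those neurons can carry the entire signal. However small $\kappa$ is, $F$ is therefore not uniformly close to $F^0$ on bounded sets once $m$ is large. The proof uses stability to exclude saturated neurons one layer at a time, starting from the output.

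### 4.2 The Exact Law at Depth Three

**Theorem 2.** *Let $L=3$ and $\nu=0$. In the small-parameter regime there are positive numbers $h_t,u_t,\omega$, independent of $m$ and $\eta$, with the following property. Define*

$$
f^\varepsilon_s(x)=\frac{\varepsilon_su_s}{\kappa}\tanh\Big(\omega\tanh\Big(\kappa\sum_t\varepsilon_th_t\langle x_t,x\rangle\Big)\Big),\qquad\varepsilon\in\{\pm1\}^K .
$$

*There are $2^{K-1}$ distinct functions $f^\varepsilon$, and the converged predictor equals each of them with probability tending to $2^{1-K}$. They agree on every training example, and*

$$
\big|f^\varepsilon_s(x_t)-\varepsilon_s\varepsilon_t\sqrt{y_sy_t}\big|\le\delta\qquad\text{for all }s,t.
$$

*If the labels are all equal, then $h_t$ and $u_t$ do not depend on $t$.*

The equality of functions is exact at finite width. The trained network is equivalent to one with a single neuron per hidden layer, so there are no independent contributions left to average out.

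### 4.3 The Time Scale

**Theorem 3.** *Let $L\ge3$ and $\nu=0$, and let all labels be equal. In the small-parameter regime there are constants $c>0$ and $C_1<C_2$, independent of $m$, with the following property. Suppose that an independent $N(0,m^{-4})$ variable is added to each weight once, at step $\lceil C_1\log m\rceil$. Then, with high probability, $\operatorname{off}(\theta_k)\ge c$ for some $k\le C_2\log m$.*

By Theorem 1(a), the first such step tends to infinity with $m$. Postponing it by a given number of steps, however, requires a width exponential in that number.

## 5 Case Study in Shortcut Learning

Consider two hospitals that share a network but have their own heads. Take equal labels, $x_1=(1,1)/\sqrt2$, and $x_2=(1,-1)/\sqrt2$. The first coordinate plays the role of a causal feature, since it has the sign of the label in both hospitals. The second is spurious, since its association with the label reverses between them.

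By Theorem 2, the trained network depends on $x$ only through $\langle x_1+x_2,x\rangle$ or only through $\langle x_1-x_2,x\rangle$. **It uses only the causal feature or only the spurious feature, each with limiting probability one half.** The two outcomes have identical training risk. When a head is moved to the other hospital, the first outcome gets every sign right and the second gets every sign wrong.

With $K$ environments and a common label $y$, Theorem 2 gives $P_{st}=\varepsilon_s\varepsilon_t\,p$ for a number $p$ close to $y$. Suppose that the correct transferred label is $y$. Three observations and suggestions of D'Amour et al. then hold exactly under the limiting law.

1. **One stress test does not predict another.** The outcomes for any two distinct unordered pairs $\{s,t\}$ are independent fair signs.
2. **Selection beats averaging.** The average over seeds predicts zero on every stress test. Among $N$ seeds, some seed passes all the tests with probability $1-(1-2^{1-K})^N$.
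3. **The desired behavior costs nothing in the training domain.** Checking the $K-1$ predictions $P_{12},\dots,P_{1K}$ identifies a good seed, and that seed has the same training risk as every other.

## 6 Discussion: Implications for ML Practice

A deterministic infinite-width limit does not show that a pipeline is well specified. Agreement among seeds early in training may mean only that all of them are near the same saddle. Generic regularization does not guarantee agreement either: here, the instability of that saddle comes from the weight penalty.

The results have limits. They use an exact sign symmetry of the data, and we expect a fixed asymmetry to select one outcome at sufficiently large width. They do not cover ReLU networks or large $\kappa$. The exact law is proved only for three layers and noiseless inputs, and the constant in Theorem 1 is not explicit. Theorem 3 uses an added perturbation, and it bounds the first appearance of seed dependence rather than the time to convergence.

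## References

- Absil, Mahony, and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Allen-Zhu and Li (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR.*
- Arora, Cohen, Hu, and Luo (2019). Implicit regularization in deep matrix factorization. *NeurIPS.*
- Bai, Zhao, and Zhang (2024). Connectivity shapes implicit regularization in matrix factorization models for matrix completion. arXiv:2405.13721.
- Bordelon and Pehlevan (2023). Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. *NeurIPS.*
- Cohen, Menon, and Veraszto (2023). Deep linear networks for matrix completion: an infinite depth limit. arXiv:2210.12497.
- Dai, Karzand, and Srebro (2021). Representation costs of linear neural networks: analysis and design. *NeurIPS.*
- D'Amour et al. (2020). Underspecification presents challenges for credibility in modern machine learning. arXiv:2011.03395.
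- Glasgow and Bruna (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
- Haeffele and Vidal (2017). Global optimality in neural network training. *CVPR.*
- Jin, Ge, Netrapalli, Kakade, and Jordan (2017). How to escape saddle points efficiently. *ICML.*
- Jordan (2024). On the variance of neural network training with respect to test sets and distributions. arXiv:2304.01910.
- Krasnosel'skii (1964). *Positive Solutions of Operator Equations.*
- Lee, Xiao, et al. (2019a). Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS.*
- Lee, Panageas, et al. (2019b). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Shin and Yun (2026). Implicit bias and loss of plasticity in matrix completion: depth promotes low-rankness.
- Shub (1987). *Global Stability of Dynamical Systems.*
- Vyas et al. (2023). Feature-learning networks are consistent across widths at realistic scales. arXiv:2305.18411.
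- Wang and Yang (2026). Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
- Yang and Hu (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.

## Appendix A: Width-Independent Estimates

Rotate the inputs so that $x_t=e_t$. Decrease $\delta$ so that $\delta\le\min_ty_t^2/32$, and assume $\kappa,\nu\le1$. Put $\alpha=\kappa\sqrt m$ and $\phi(z)=\tanh(\alpha z)/\alpha$. The *signals* of an example $(t,\xi)$ are

$$
a^0=x_t+\xi,\qquad z^\ell=W_\ell a^{\ell-1},\qquad a^\ell=\phi(z^\ell),\qquad f=z^L,
$$

$$
b^L=\lambda^{-1}(y_t-f_t)e_t,\qquad g^\ell=W_{\ell+1}^\top b^{\ell+1},\qquad b^\ell=\phi'(z^\ell)\odot g^\ell .
$$

Then

$$
\nabla F(\theta)=\lambda(\theta-G(\theta)),\qquad G_\ell(\theta)=\sum_t\mathbb E_\xi\,b^\ell(a^{\ell-1})^\top .
$$

The *linear signals* and $G^0$ are defined in the same way, with $\phi(z)=z$ and $\xi=0$.

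Bold letters $\mathbf a^\ell,\mathbf z^\ell,\mathbf b^\ell,\mathbf g^\ell$ denote the matrices whose $K$ columns are the signals at $\xi=0$. The $K\times K$ Gram matrices of the first three are $A^\ell,Z^\ell,B^\ell$.

A neuron in hidden layer $\ell$ has an incoming vector $w$, which is a row of $W_\ell$, and an outgoing vector $v$, which is a column of $W_{\ell+1}$. Taking maxima over hidden neurons, define the seminorms

$$
\operatorname{col}(\theta)=\alpha\max|v|,\qquad \operatorname{sat}(\theta)=\alpha\max(|w|+|v|).
$$

Let $\|\theta\|_{\rm op}=\max_\ell\|W_\ell\|_{\rm op}$. On operator-norm balls, $G^0$ and $\nabla^2F^0$ are bounded and Lipschitz, with constants independent of $m$.

**Lemma 3.** *Suppose that $\|\theta\|_{\rm op},\|\theta'\|_{\rm op}\le R$. The following hold with $C$ depending only on $R,\lambda,L,K$ and the labels.*

*(i) The norms of the signals, $\|G(\theta)\|$, and $\operatorname{col}(G(\theta))$ are at most $C$.*

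*(ii) Let $\Lambda=C(1+\operatorname{col}\theta)$. Replacing $\theta$ by $\theta'$ changes the signals and $G$ by at most $\Lambda\|\theta-\theta'\|_{\rm op}$. At $\theta$, the signals are $\Lambda$-Lipschitz in $\xi$, and the derivative of $b^\ell$ with respect to $z^\ell$ has norm at most $\Lambda$.*

*(iii) At $\theta$, the signals, $\nabla F$, and $\nabla^2F$ are within $C(\operatorname{sat}\theta+\nu)$ of their linear counterparts.*

*(iv) Suppose that the hidden linear signals $z^\ell,g^\ell$ at $\theta$ satisfy $\|\cdot\|_4^4\le4|\cdot|^4/m$. Then the signals and $G$ at $\theta'$ are within $C(\|\theta-\theta'\|_{\rm op}+\sqrt\kappa+\nu)$ of their linear counterparts at $\theta$.*

*Proof.* We use the inequalities

$$
|\phi(z)|\le\min(|z|,1/\alpha),\quad 0<\phi'\le1,\quad|\phi''|\le\alpha,\quad|\phi(z)-z|\le\alpha z^2,\quad1-\phi'(z)\le\sqrt{\alpha|z|}.
$$

The first two give (i).

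For (ii), forward propagation is Lipschitz. In backward propagation, the only additional term is $(\phi'(z)-\phi'(z'))\odot g$, with $g$ evaluated at $\theta$. Its norm is at most $\alpha\|g\|_\infty|z-z'|$, and $\alpha\|g\|_\infty\le C\operatorname{col}\theta$.

For (iii), let dots denote derivatives in a direction $X$. Then

$$
\nabla^2F[X,X]=\lambda\|X\|^2+\sum_t\mathbb E_\xi\Big[\dot f_t^2-2\lambda\sum_{\ell\ge2}\langle b^\ell,X_\ell\dot a^{\ell-1}\rangle-\lambda\sum_{\ell<L}\langle g^\ell\odot\phi''(z^\ell),\dot z^\ell\odot\dot z^\ell\rangle\Big].\tag{2}
$$

Coordinatewise, each of $|1-\phi(z)/z|$, $|1-\phi'(z)|$, and $|g\,\phi''(z)|$ is at most $C\operatorname{sat}\theta$. Induction over the layers gives the claim.

For (iv), the additional errors in forward and backward propagation satisfy

$$
|\phi(z)-z|\le\alpha\|z\|_4^2\le C\kappa,\qquad|(1-\phi'(z'))\odot g|^2\le\alpha|z'|\,\|g\|_4^2\le C\kappa,
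$$

where $z,g$ are the linear signals at $\theta$. ∎

## Appendix B: Training Reaches a Stable Point That Fits the Data

Throughout this appendix, $L\ge2$. Let $\bar\theta(\tau)$ be the gradient flow of $F^0$ from $\theta_0$. Define

$$
\bar\Delta=\bar\theta-e^{-\lambda\tau}\theta_0,\qquad \mathcal E=\mathcal R^0(\bar\theta)+\tfrac\lambda2\|\bar\Delta\|^2 .
$$

We subtract the initial weights because their squared norm can be of order $m$.

**Lemma 4.** *There are $\lambda_0,T_1,C_0>0$ such that, for each $\lambda\le\lambda_0$, with high probability*

$$
\sup_\tau\mathcal E\le C_0,\qquad\sup_{\tau\ge T_1}\mathcal E\le\delta/2,\qquad\int_0^\infty\|\dot{\bar\Delta}\|^2\,d\tau\le C(\lambda).
$$

*Moreover, $\operatorname{off}(\bar\theta(\tau))\to0$ in probability, uniformly on bounded time intervals.*

*Proof.* With high probability, $\theta_0$ lies in the convex set $\Omega=\{\|\theta\|_{\rm op}\le3\}$.

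*Energy.* Since $\dot{\bar\Delta}=-\nabla\mathcal R^0-\lambda\bar\Delta$,

$$
\dot{\mathcal E}=-\|\dot{\bar\Delta}\|^2-\lambda e^{-\lambda\tau}\langle\nabla\mathcal R^0,\theta_0\rangle.\tag{3}
$$

Each block of $\nabla\mathcal R^0$ has rank at most $K$. With $\Gamma=3\sqrt{KL}$, the inner product is therefore at most $\Gamma(\|\dot{\bar\Delta}\|+\sqrt{2\lambda\mathcal E})$ in absolute value. Completing the square gives $\dot{\mathcal E}\le2\Gamma\lambda^{3/2}e^{-\lambda\tau}\sqrt{\mathcal E+\Gamma^2\lambda}$. Hence, for $\tau'\ge\tau$,

$$
\sqrt{\mathcal E(\tau')+\Gamma^2\lambda}\le\sqrt{\mathcal E(\tau)+\Gamma^2\lambda}+\Gamma\sqrt\lambda.\tag{4}
$$

This bounds $\mathcal E$ and $\|\bar\theta\|_{\rm op}$ for all time. Integrating (3) then gives the third bound. When $\lambda=0$, (3) gives instead $\|\bar\theta(\tau)-\theta_0\|^2\le C\tau$.

*Decoupling.* Let $\lambda\ge0$ and $s\ne t$, and consider $P_{st}$ or $A^\ell_{st}$ for the linear network at time $\tau$. By Grönwall's inequality, this is a Lipschitz function of $\theta_0\in\Omega$, with constant independent of $m$. It changes sign under any flip with $\varepsilon_s\ne\varepsilon_t$.

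Composing it with the Euclidean projection onto $\Omega$ preserves both properties. The Gaussian Poincaré inequality then bounds its second moment by $C_\tau/m$. It is also Lipschitz in $\tau$, so it tends to zero uniformly on bounded intervals.

*Fitting.* First let $\lambda=0$, and put $\Theta_{st}=\langle\nabla p_s,\nabla p_t\rangle$. Each layer's contribution to $\Theta_{st}$ contains a factor $A^{\ell-1}_{st}$, so $\Theta_{st}\to0$ for $s\ne t$. Also $p_t(0)\to0$. On bounded intervals, it follows that

$$
y_t-p_t(\tau)=y_t\exp\Big(-\int_0^\tau\Theta_{tt}\Big)+o(1).
$$

We have $\Theta_{tt}\ge A^{L-1}_{tt}$. The right side starts near $1$ and stays above $1/4$ on a fixed initial interval. After that interval, $p_t$ is bounded below by a positive constant, so $\Theta_{tt}\ge p_t^2/\|W_L\|_{\rm op}^2\ge c/(1+\tau)$. The integral of this bound diverges. Thus $\mathcal R^0\le\delta/8$ at some fixed time $T_1$, with high probability.

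By Grönwall's inequality, adding weight decay changes $\bar\Delta(T_1)$ by $O(\lambda)$. So $\mathcal E(T_1)\le\delta/8+O(\lambda)$, and (4) gives the second bound for small $\lambda$. ∎

**Proposition 5.** *In the small-parameter regime, with high probability, $\sup_k\|\theta_k\|_{\rm op}\le R$ and $\theta_k$ converges to a stable point with $F\le\delta$. The constant $R$ does not depend on $m,\eta,\kappa,\nu$.*

*Proof.* Assume $C_0\ge\delta$ and put $R=6+\sqrt{2C_0/\lambda}$. Let $q=1-\eta\lambda$ and $\Delta_k=\theta_k-q^k\theta_0$. Then

$$
\Delta_{k+1}=q\Delta_k+(1-q)G(\theta_k).
$$

As long as the iterates have operator norm at most $R$, Lemma 3(i) gives $\operatorname{col}\Delta_k\le C_*$ for a constant $C_*$. By Lemma 3(ii), $\nabla F$ has a width-independent Lipschitz constant $\Lambda_*$ on the convex set

$$
\mathcal C=\{\|\theta\|_{\rm op}\le R,\ \operatorname{col}\theta\le C_*+1\}.
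$$

Take $\eta<1/\Lambda_*$, and small enough that each step moves $\Delta_k$ by at most $1$.

*Early phase.* Fix $T\ge T_1$. Each hidden signal of the linear flow has a rotation-invariant law. With high probability, the hypothesis of Lemma 3(iv) therefore holds at all the finitely many times $k\eta\le2T$. The errors $d_k=\|\Delta_k-\bar\Delta(k\eta)\|$ then satisfy

$$
d_{k+1}\le(1+C\eta)d_k+C\eta(\eta+\sqrt\kappa+\nu).
$$

So $d_k\le C_T(\eta+\sqrt\kappa+\nu)$. For small parameters this is at most $1$, which also preserves the operator-norm bound.

Now let $T\le k\eta\le2T$. By Lemma 3(iv), the signals and objective at $\Delta_k$ differ from the linear signals and $F^0$ at $\bar\Delta(k\eta)$ by at most

$$
Ce^{-\lambda T}+C_T(\eta+\sqrt\kappa+\nu).\tag{5}
$$

Also $F^0(\bar\Delta(k\eta))\le\delta/2+Ce^{-\lambda T}$, by Lemma 4.

*Late phase.* Write $\Delta_{k+1}=\Delta_k-\eta(\nabla F(\Delta_k)+{\rm err}_k)$. Lemma 3(ii) needs a column bound at only one of its two points, so $\|{\rm err}_k\|\le Cq^k$. The descent lemma on $\mathcal C$ gives

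$$
F(\Delta_{k+1})\le F(\Delta_k)-\tfrac\eta2\|\nabla F(\Delta_k)\|^2+\tfrac\eta2\|{\rm err}_k\|^2 .
$$

Summing, for $k\ge k_0\ge T/\eta$,

$$
F(\Delta_k)\le F(\Delta_{k_0})+Ce^{-2\lambda T}.\tag{6}
$$

Choose $T$ large, and then $\eta,\kappa,\nu$ small. We obtain $F(\Delta_k)\le\delta$, hence $\|\Delta_k\|\le\sqrt{2\delta/\lambda}$. By induction, this bound and the operator-norm bound hold for all $k\ge T/\eta$.

*Convergence.* At fixed $m$ we have $\theta_k-\Delta_k\to0$. So $\theta_k$ eventually lies in $\mathcal C$, where each step decreases $F$ by at least $\frac\eta2\|\nabla F\|^2$. A bounded gradient descent sequence with this property converges when the objective is analytic (Absil et al., 2005). Its limit is a critical point with $F\le\delta$.

*Stability.* We follow Lee et al. (2019b). The update map is analytic and has an invertible derivative at $0$. Its Jacobian determinant therefore vanishes only on a null set, so preimages of null sets are null.

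At a critical point in $\mathcal C$ with a negative Hessian eigenvalue, the update map is a local diffeomorphism with an expanding direction. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), this point has a neighborhood in which the orbits that never leave start from a null set. Countably many such neighborhoods cover all these points. Almost surely, the limit is therefore stable. ∎

## Appendix C: Stable Points of Wide Networks

### C.1 Excluding Saturated Neurons

**Proposition 6.** *Fix $\lambda>0$ and $L\ge3$. Take a sequence of stable points with $F\le\delta$, along which $m\to\infty$ and $\kappa,\nu\to0$. Suppose that either $L=3$ or $\operatorname{off}(\theta)\to0$. Then, along a subsequence, $\operatorname{sat}\theta\to0$, and $P,A^\ell,B^\ell$ converge to the corresponding matrices of a stable linear network of width $2K$ with all $p_t\ge\frac34y_t$.*

*Proof.* The norms $\|\theta\|$ are bounded. Since $\theta=G(\theta)$, Lemma 3(i) also bounds $\operatorname{col}\theta$. By Lemma 3(ii), input noise changes the signals by $O(\nu)$. Therefore

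$$
W_\ell=\mathbf b^\ell(\mathbf a^{\ell-1})^\top+O(\nu),\qquad p_t\ge\tfrac34y_t-O(\nu).\tag{7}
$$

Pass to a subsequence along which all the $K\times K$ matrices converge. In Steps 1 and 2, fix a hidden layer $\ell$ and abbreviate $a=a^{\ell-1}$, $b=b^{\ell+1}$, $A=A^{\ell-1}$, and $B=B^{\ell+1}$.

*Step 1: stability of a small neuron.* This adapts the spare-neuron argument used, for example, by Haeffele and Vidal (2017). Some neuron in the layer has $|w|,|v|=O(m^{-1/2})$. Move it in a direction $(w',v')$, where both vectors have unit length.

Its contribution to $z^{\ell+1}$ is $v\,\phi(\langle w,a\rangle)$. This has first derivative $O(m^{-1/2})$ and second derivative $2v'\langle w',a\rangle+O(\kappa)$. As a function of $z^{\ell+1}$, the loss has gradient $-\lambda b$, and its Hessian is bounded by Lemma 3(ii). The second derivative of $F$ is thus $2\lambda(1-v'^\top\mathbf b\mathbf a^\top w')+o(1)$. Stability gives

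$$
\|B^{1/2}AB^{1/2}\|_{\rm op}=\|\mathbf b\mathbf a^\top\|_{\rm op}^2\le1+o(1).\tag{8}
$$

*Step 2: the equation of an arbitrary neuron.* Stationarity gives $|w|\le C|v|\le C'/\alpha$ for every neuron. Put $\zeta=\alpha\,\mathbf a^\top w\in\mathbb R^K$, which is bounded. Stationarity then reads

$$
\alpha v=\mathbf b\tanh\zeta+O(\nu),\qquad\alpha w=\mathbf a\,[\tanh'\zeta\odot B\tanh\zeta]+O(\nu).\tag{9}
$$

Consequently,

$$
\zeta=\Psi(\zeta)+O(\nu),\qquad\Psi(\zeta):=A\,[\tanh'\zeta\odot B\tanh\zeta].\tag{10}
$$

Suppose that $A=I$, or that the limit of $B$ is diagonal and positive definite. We claim that the limiting equation $\zeta=\Psi(\zeta)$ has no nonzero solution. In the first case, (8) would give $|\zeta|\le|\tanh\zeta|<|\zeta|$. In the second, it would give

$$
|B^{1/2}\zeta|\le|B^{1/2}(\tanh'\zeta\odot\tanh\zeta)|<|B^{1/2}\zeta|.
$$

By compactness and (9), $\alpha\max(|w|+|v|)\to0$ over the neurons of this layer. Call such a layer *unsaturated*.

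*Step 3: all layers are unsaturated.* We have $A^0=I$ and $B^L=\operatorname{diag}(\rho_t^2)$, where $\rho_t=(y_t-p_t)/\lambda$. By (7),

$$
P_{st}=\rho_sA^{L-1}_{st}+O(\nu).
$$

Taking $s=t$ shows that $\rho_t$ and $A^{L-1}_{tt}$ have positive limits. Step 2 thus applies to layers $1$ and $L-1$, which settles the case $L=3$.

If instead $\operatorname{off}(\theta)\to0$, the same identity shows that the limit of $A^{L-1}$ is diagonal. Suppose inductively that the limits of $A^\ell$ and $B^{\ell+1}$ are diagonal and positive definite. Then layer $\ell$ is unsaturated, so $\mathbf a^\ell-\mathbf z^\ell\to0$ and $\mathbf b^\ell-\mathbf g^\ell\to0$. By (7),

$$
\mathbf b^\ell=\mathbf a^\ell B^{\ell+1}+o(1),\qquad\mathbf a^\ell=\mathbf b^\ell A^{\ell-1}+o(1).
$$

In the limit, $B^\ell=B^{\ell+1}A^\ell B^{\ell+1}$ and $A^{\ell-1}=(B^{\ell+1})^{-1}$. Both are diagonal and positive definite, which continues the induction. In either case, $\operatorname{sat}\theta\to0$.

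*Step 4: the limit.* Lemma 3(iii) gives $\nabla F^0(\theta)\to0$ and $\nabla^2F^0(\theta)\succeq-o(1)I$. In each hidden layer, choose a subspace of dimension $2K$ that contains the columns of $\mathbf a^\ell$ and $\mathbf b^\ell$. By (7), the weights are supported on these subspaces up to $O(\nu)$.

In orthonormal coordinates, the restriction of $F^0$ to such weights is the linear objective of width $2K$. The restricted weights are bounded, and any subsequential limit has the stated properties. ∎

### C.2 Proof of Theorem 1

The Master Theorem of Yang and Hu (2021) states that every scalar in a fixed tensor program with Gaussian initialization and pseudo-Lipschitz nonlinearities converges almost surely to a constant. A fixed number of our training steps is such a program, with the hidden signals multiplied by $\sqrt m$. So $P_{st}(\theta_k)$ has a deterministic limit. By (1), this limit is zero for $s\ne t$, which proves (a).

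For (b), there is $c>0$ such that every stable point with $F\le\delta$ has $\operatorname{off}(\theta)\ge c$ whenever $\kappa,\nu,1/m\le c$. Otherwise, Proposition 6 would produce a stable linear network whose matrix $P$ is diagonal with positive diagonal entries, contradicting Lemma 2.

Proposition 5 now gives the event in (b). This event is invariant under flips, so (1) gives the conditional symmetry and the variance bound. ∎

### C.3 Proof of Theorem 2

We first show that, for small $\kappa$ and large $m$, all neurons within each hidden layer of a stable point with $F\le\delta$ agree up to sign. If not, apply Proposition 6 to a sequence of counterexamples. After a flip, we may assume that the limit in Lemma 2 has all $\mu_t>0$.

In that limit, stationarity in $W_2$ gives $\rho^2|\mu|^2=1$, where $\rho$ is the common value of the $\rho_t$. Hence

$$
A^0=I,\qquad B^2\to\rho^2\mu\mu^\top,\qquad A^1\to\mu\mu^\top,\qquad B^3=\operatorname{diag}(\rho_t^2)\to\rho^2I.
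$$

In either hidden layer, $A$ and $B$ eventually have nonnegative entries and positive diagonals, and $AB\to\mu\mu^\top/|\mu|^2$. Since $\nu=0$, every neuron solves $\zeta=\Psi(\zeta)$ exactly. Also $\max|\zeta|\to0$. Vector inequalities below are entrywise.

*Nonzero solutions have one sign.* We have $\Psi(\zeta)=AB\zeta+O(|\zeta|^3)$. So, uniformly over nonzero neurons, $\zeta/|\zeta|$ approaches $\pm\mu/|\mu|$.

*The small positive solution is unique.* We use the argument of Krasnosel'skii (1964). On a fixed small box around zero, the Jacobian of $\Psi$ has positive entries, so $\Psi$ is monotone. For $\zeta>0$ and $0<r<1$, we have $\Psi(r\zeta)>r\Psi(\zeta)$, because $\tanh$ is strictly concave on $(0,\infty)$.

Let $\zeta,\zeta'$ be positive solutions in the box, and suppose that $r=\min_t\zeta'_t/\zeta_t<1$. Then $\zeta'=\Psi(\zeta')\ge\Psi(r\zeta)>r\zeta$, which contradicts the choice of $r$. Thus $\zeta'\ge\zeta$, and equality follows by symmetry.

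*No neuron is zero.* At a zero neuron, Step 1 above has no error terms, so $AB$ would have spectral radius at most $1$. But the layer is not identically zero, so it has a positive solution. That solution satisfies $AB\zeta>\Psi(\zeta)=\zeta$, which forces the spectral radius to exceed $1$.

By (9), all neurons in the layer therefore agree up to sign. The same argument shows that, after a flip and sign changes of individual neurons, all their vectors $\zeta$ are positive. Sign changes of neurons leave the function unchanged. We may thus write

$$
W_1=\frac{\mathbf 1h^\top}{\sqrt m},\qquad W_2=\frac{\omega\,\mathbf 1\mathbf 1^\top}{m},\qquad W_3=\frac{u\mathbf 1^\top}{\sqrt m},\qquad h,\omega,u>0 .
$$

The point $(h,\omega,u)$ is critical for the width-independent function

$$
J_\kappa=\tfrac12\sum_t\Big(\frac{u_t}{\kappa}\tanh(\omega\tanh\kappa h_t)-y_t\Big)^2+\tfrac\lambda2\big(|h|^2+\omega^2+|u|^2\big).
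$$

It lies in the set where all coordinates are at most $\sqrt{2\delta/\lambda}$ and $u_t\omega h_t\ge\frac34y_t$ for all $t$. In logarithmic coordinates, this set is compact and convex.

The limiting function $J_0$ is strongly convex there. Indeed, the penalty is strongly convex, and $\pi\mapsto\frac12(e^\pi-y_t)^2$ is convex when $e^\pi\ge y_t/2$. Since $J_\kappa\to J_0$ in $C^2$ on this set, $J_\kappa$ has at most one critical point in it for small $\kappa$. So $(h,\omega,u)$ is independent of $m$ and $\eta$. Uniqueness also gives the assertion about equal labels.

By Proposition 5, with high probability the trained predictor is one of the $f^\varepsilon$. Two of these coincide exactly when their sign vectors are equal or opposite. Flips permute them transitively, so they have equal probabilities.

Finally, a positive critical point of $J_0$ has $u=h$. As $\kappa\to0$, this gives $f^\varepsilon_s(x_t)=\varepsilon_s\varepsilon_t\sqrt{p_sp_t}+o(1)$, where $|p_t-y_t|\le\sqrt{2\delta}$. Running the argument with a sufficiently small tolerance in place of $\delta$ gives the stated bound. ∎

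## Appendix D: Escape in Logarithmic Time

### D.1 The Symmetric Saddle

Let all labels equal $y$, and put $j(\sigma)=\frac12(\sigma^L-y)^2+\frac{\lambda L}2\sigma^2$. On $\{\sigma^L\ge y/2\}$, this function is strictly convex in $\log\sigma$. For small $\lambda$ it has an interior minimizer there, which we denote by $\sigma$, and $F_{\mathcal S}:=Kj(\sigma)<\delta$.

Let $\mathcal S$ be the set of networks $W_\ell=\sigma V_\ell V_{\ell-1}^\top$, where $V_0=V_L=I_K$ and the other $V_\ell$ are $m\times K$ matrices with orthonormal columns. These are critical points of $F^0$ with value $F_{\mathcal S}$. Their linear signals satisfy

$$
\mathbf a^\ell=\sigma^\ell V_\ell,\qquad\mathbf b^\ell=\sigma^{2-\ell}V_\ell,\qquad P=\sigma^LI.
$$

Split each hidden space into the range of $V_\ell$ and its orthogonal complement. By (2), the Hessian of $F^0$ is the direct sum of three parts:

- the Hessian of the width-$K$ network;
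- the forms $\lambda\|(I-V_\ell V_\ell^\top)(X_\ell V_{\ell-1}-X_{\ell+1}^\top V_{\ell+1})\|^2$, for $1\le\ell<L$;
- $\lambda$ times the identity on the remaining blocks.

The first part has a negative eigenvalue by Lemma 2, and the others are positive semidefinite. So the negative spectrum is nonempty and lies in $(-\infty,-\gamma]$, for some $\gamma>0$ independent of $m$.

**Lemma 7.** *There is $r>0$ such that, for every $d>0$, some $c>0$ has the following property for all $m$ and $\kappa$. Suppose that*

$$
F(\theta)\le F_{\mathcal S}+2c,\qquad\operatorname{off}(\theta)\le2c,\qquad\max_{\ell<L}\|Z^\ell-\sigma^{2\ell}I\|\le r.
$$

*Then $\theta$ and its signals are within $d$ of a point of $\mathcal S$ and its linear signals.*

*Proof.* Take a sequence satisfying the hypotheses with $c\to0$. Then $\|\theta\|$ is bounded and, eventually, $p_t\ge3y/4$. Put $Q_\ell=\operatorname{tr}(Z^\ell-A^\ell)\ge0$.

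The ratio $\phi(z)/z$ decreases in $|z|$. So $|zz'-\phi(z)\phi(z')|\le z^2-\phi(z)^2$ whenever $|z|\ge|z'|$. Every entry of $Z^\ell-A^\ell$ is therefore at most $Q_\ell$ in absolute value. For small $r$, concavity of $\log\det$ gives a constant $c_0>0$ such that

$$
\log\det A^\ell\le\log\det Z^\ell-\operatorname{tr}\big((Z^\ell)^{-1}(Z^\ell-A^\ell)\big)\le\log\det Z^\ell-c_0Q_\ell .
$$

The matrices $Z^1,\dots,Z^{L-1}$ and $Z^L=P^\top P$ are nonsingular, so each $\mathbf a^{\ell-1}$ has rank $K$. Let $U_{\ell-1}$ be an orthonormal frame for its columns. Then $\det Z^\ell/\det A^{\ell-1}$ is the product of the squared singular values of $W_\ell U_{\ell-1}$.

Multiply over the layers and apply the arithmetic–geometric mean inequality. With $\bar\sigma=(\prod_tp_t)^{1/(KL)}$, this gives

$$
\|\theta\|^2\ge\sum_\ell\|W_\ell U_{\ell-1}\|^2\ge KL\,\bar\sigma^2\exp\Big(\frac{c_0}{KL}\sum_\ell Q_\ell\Big)-o(1).
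$$

Convexity in $\log p_t$ gives $\mathcal R\ge\frac K2(\bar\sigma^L-y)^2$. Hence $F\ge Kj(\bar\sigma)-o(1)\ge F_{\mathcal S}-o(1)$.

All these inequalities must therefore be asymptotically tight. It follows that $p_t\to\sigma^L$, that $Q_\ell\to0$, that $W_\ell(I-U_{\ell-1}U_{\ell-1}^\top)\to0$, and that every singular value of $W_\ell U_{\ell-1}$ tends to $\sigma$. Since $\|\mathbf a^\ell-\mathbf z^\ell\|^2\le Q_\ell$, forward induction gives orthonormal frames $V_\ell$ with

$$
\mathbf a^\ell=\sigma^\ell V_\ell+o(1),\qquad W_\ell=\sigma V_\ell V_{\ell-1}^\top+o(1).
$$

For the backward signals, use $(1-\phi'(z))^2z^2\le C(z^2-\phi(z)^2)$. By backward induction, $\mathbf g^\ell$ is a fixed multiple of $\mathbf z^\ell$ up to $o(1)$. Thus $\mathbf b^\ell-\mathbf g^\ell\to0$. ∎

### D.2 Proof of Theorem 3

We choose a small $d$, then $c$ from Lemma 7, then a large $T$, then small $\eta$ and $\kappa$, and finally $C_1$ and $C_2$. Put $k_1=\lceil C_1\log m\rceil$ and $k_2=\lfloor C_2\log m\rfloor$.

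With high probability, the added perturbation has norm at most $C/m$. Such a perturbation changes $F(\Delta_k)$, $\operatorname{col}$, and $\operatorname{sat}$ by $o(1)$, so the estimates of Proposition 5 remain valid. Call a run *quiet* if its perturbation obeys this bound and $\operatorname{off}(\theta_k)<c$ for all $k\le k_2$. We show that quiet runs have vanishing probability.

*Step 1: a quiet run stays near $\mathcal S$.* By Lemma 4, at some time $k_0\eta\in[T,2T]$ we have

$$
\|\nabla F^0(\bar\Delta)\|\le C(T^{-1/2}+\eta),\qquad\operatorname{off}(\bar\Delta)\le Ce^{-\lambda T}+o(1),\qquad F^0(\bar\Delta)\le\delta,
$$

where all quantities refer to the linear network. Write $\approx$ for equality up to errors that vanish as $T\to\infty$, $\eta\to0$, and $m\to\infty$.

Approximate stationarity gives $W_{\ell+1}^\top W_{\ell+1}\approx W_\ell W_\ell^\top$, so $Z^\ell\approx(Z^1)^\ell$. It also gives $Z^1\approx P^\top\operatorname{diag}(\rho_t)$. Since $Z^L=P^\top P$ is nearly diagonal, we get $Z^1\approx\operatorname{diag}(p_t^{2/L})$ and $j'(p_t^{1/L})\approx0$. Therefore $Z^\ell\approx\sigma^{2\ell}I$ and $F^0\approx F_{\mathcal S}$.

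By (5) and (6), the Gram matrices at $\Delta_{k_0}$ satisfy the last hypothesis of Lemma 7, and $F(\Delta_k)\le F_{\mathcal S}+2c$ for all $k\ge k_0$. On a quiet run, $\operatorname{off}(\Delta_k)\le2c$ for $k_0\le k\le k_2$.

Whenever the Gram matrices are within $r$ of their values on $\mathcal S$, Lemma 7 improves this to $Cd<r/2$. One training step changes them by $O(\eta)$. By induction, the conclusion of Lemma 7 holds at $\Delta_k$ throughout $[k_0,k_2]$. By Lemma 3(ii), the signals at $\theta_k$ are within $2d$ of linear signals on $\mathcal S$.

*Step 2: saturation decays.* For a neuron of $\theta_k$ in layer $\ell$, put $n_1=\alpha|w|$ and $n_2=\alpha|v|$. Define

$$
\chi(n)=\sigma^{1-\ell}\max\{|\tanh\zeta|:\zeta\in\mathbb R^K,\ |\zeta|\le\sigma^{\ell-1}n\}.
$$

This function is bounded and continuous, and $\chi(n)<n$ for $n>0$. With $d'=Cd$, Step 1 shows that one gradient step gives

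$$
n_1^+\le qn_1+(1-q)(1+d')n_2,\qquad n_2^+\le qn_2+(1-q)(1+d')\chi(n_1).
$$

Let $n_*=\sup\{n:(1+4d')\chi(n)\ge(1-d')n\}$, which tends to zero with $d$. For $N=n_1+(1+2d')n_2$, we obtain

$$
N^+\le N-(1-q)\,d'\,(N/2-5n_*).
$$

At step $k_0$ we have $N\le C\sqrt m$. If $C_1$ is large, then $N\le10n_*+o(1)$ throughout $[k_1,k_2]$, and also $q^{k_1}\|\theta_0\|\to0$. On this interval, every quiet run therefore satisfies

$$
\operatorname{dist}(\theta_k,\mathcal S)\le\beta,\qquad\operatorname{sat}\theta_k\le\beta,\qquad\|\nabla F(\theta_k)\|\le\beta,
$$

where $\beta\to0$ as $d\to0$, independently of $\eta$ and $\kappa$.

*Step 3: few perturbations give quiet runs.* We adapt the coupling of Jin et al. (2017). Condition on the trajectory before the perturbation. Let $X$ be a unit eigenvector for the lowest eigenvalue of $\nabla^2F^0$ at its endpoint. Consider two quiet runs whose perturbations differ by a multiple of $X$, and let $Y_k$ be the difference of their iterates.

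Let $H_k=\nabla^2F^0(\theta_k)$ along the first run. Since $\operatorname{sat}$ is convex, Lemma 3(iii) applies on the segment between the runs. Thus

$$
Y_{k+1}=Y_k-\eta(H_k+E_k)Y_k,\qquad\|E_k\|_{\rm op}\le C(\beta+\|Y_k\|).
$$

By Section D.1, $H_k$ has no eigenvalue in $(-\gamma+C\beta,-C\beta)$. Let $\Pi_k$ project onto the eigenvectors below this gap. The Davis–Kahan inequality gives $\|\Pi_{k+1}-\Pi_k\|_{\rm op}\le C\eta\beta$. Hence

$$
\begin{aligned}
\|\Pi_{k+1}Y_{k+1}\|&\ge(1+\eta\gamma)\|\Pi_kY_k\|-C\eta(\beta+\|Y_k\|)\|Y_k\|,\\
\|(I-\Pi_{k+1})Y_{k+1}\|&\le\|(I-\Pi_k)Y_k\|+C\eta(\beta+\|Y_k\|)\|Y_k\|.
\end{aligned}
$$

Fix $r_1$ with $Cr_1\le\gamma/100$, and take $\beta$ sufficiently small compared with $r_1$ and $\gamma r_1$. We claim that, throughout $[k_1,k_2]$,

$$
\|Y_k\|\le r_1,\qquad\|\Pi_kY_k\|\ge\|(I-\Pi_k)Y_k\|.
$$

Both inequalities hold at $k_1$. If they hold at $k$, the estimates above preserve the second and multiply $\|\Pi_kY_k\|$ by at least $1+\eta\gamma/2$. Moreover, $(H_k+E_k)Y_k$ is the difference of the two gradients, so

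$$
\tfrac\gamma4\|Y_k\|\le\|(H_k+E_k)Y_k\|\le2\beta .
$$

This gives $\|Y_{k+1}\|\le8\beta/\gamma+2\eta\beta\le r_1$, which proves the claim.

It follows that $\|Y_{k_1}\|\le2r_1(1+\eta\gamma/2)^{-(k_2-k_1)}$, which is at most $m^{-3}$ when $C_2$ is large. Given the part of the perturbation orthogonal to $X$, the values of its $X$-component that produce a quiet run therefore lie in an interval of length $m^{-3}$. That component is an independent Gaussian with standard deviation $m^{-2}$. On the high-probability event of Appendix B, a quiet run thus has conditional probability $O(1/m)$. ∎
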